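# Cluster Formation in Sinkhorn Based Self-Attention Using Transport–Reaction Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkformers replace the softmax matrix of self-attention by a doubly stochastic matrix. Geshkovski, Letrouit, Polyanskiy and Rigollet asked how clusters emerge in this model. We answer the question for their standard model on the sphere and for the original gradient-flow model on $\mathbb R^d$. On the sphere, almost every configuration collapses exponentially fast to one point, for every number of tokens, every $d\ge2$ and every positive temperature. The proof treats the tokens as a weighted point cloud whose locations and weights are varied together. We show that every equilibrium other than a single cluster has an escape direction that no reweighting can block. This also covers partial normalizations between softmax and Sinkhorn, and Sinkhorn weights that are updated along the flow. On $\mathbb R^d$, the centered tokens converge into an isotropic subspace of the query–key matrix, and they always form one cluster exactly when that matrix is definite. For a positive definite query–key matrix and the identity value matrix, where softmax attention is known to cluster, distinct tokens never do.

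## 1 Introduction

A deep transformer can be viewed as a particle system in which tokens are particles and depth is time. In the basic model of Geshkovski et al. (2025), the tokens lie on the unit sphere of $\mathbb R^d$, and each moves toward a softmax-weighted average of all tokens. Almost every configuration collapses to a single point. For $d\ge3$ this follows from Markdahl et al. (2018). The circle is harder, since increasing convex interactions can have other stable equilibria there (Criscitiello et al., 2024). That case was proved for inverse temperatures $\beta\le1$ by Criscitiello et al. (2024), and for all $\beta>0$ by Polyanskiy et al. (2025). Without layer normalization, and with the identity as value matrix, the rescaled tokens typically gather at the vertices of a polytope (Geshkovski et al., 2023).

These results do not cover the Sinkformer of Sander et al. (2022), which normalizes the columns of the attention matrix as well as its rows. Its dynamics is a Wasserstein gradient flow, but the attention matrix is only defined implicitly. Geshkovski et al. (2025, Remark 3.5) left the emergence of clusters in this model as an open question. Later work treats Gaussian data (Castin et al., 2025) and rank decay across layers (Lapenna et al., 2026). To our knowledge, the long-time behavior of the tokens has remained open.

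In this paper we approach the question through an idea that Mustafi and Mukherjee (2026) used for associative memory. They study Sinkhorn energies of *weighted point clouds*, moving the locations by barycentric maps and changing the weights multiplicatively. Their self-correction term, the barycentric map $T^\varepsilon_{\xi\to\xi}$ of a cloud to itself, is exactly Sinkhorn attention with $\beta=1/\varepsilon$. We take the Sinkhorn scaling factors as the weights $\alpha_i$ of a cloud and study

$$F(x,\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_j\,e^{\beta(\langle x_i,x_j\rangle-1)}\tag{1}$$

under simultaneous transport and reweighting. For softmax attention the weights are frozen. For Sinkhorn attention they respond to a displacement so as to *minimize* the second variation of (1). A direction that is unstable for softmax may therefore be stable for Sinkhorn, and the known results on the circle do not transfer. Our contributions are as follows.

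- **Instability under every reweighting.** At each equilibrium other than a single cluster, some displacement increases (1) to second order, whatever the weights do. The results of Markdahl et al. and Polyanskiy et al. concern frozen weights.
- **A single cluster on the sphere.** We deduce almost sure collapse for Sinkhorn attention, for a family of normalizations joining it to softmax, and for a transport–reaction dynamics with no inner Sinkhorn solve. Generic initial measures collapse in the mean-field equation.
- **Limits without layer normalization.** We describe the limits in the model of Sander et al. for every symmetric query–key matrix. We also show that Sinkhorn normalization removes the polytope clustering of softmax attention.

## 2 Setting and notations

Fix $M\ge2$ and masses $a_i>0$ with $\sum_{i=1}^Ma_i=1$, and let $a_{\min}=\min_ia_i$. A configuration is a *single cluster* if $x_1=\dots=x_M$.

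**Tokens in $\mathbb R^d$.** Let $B$ be a symmetric query–key matrix and $V$ a value matrix. There is a unique $\alpha\in(0,\infty)^M$ for which $\pi_{ij}=\alpha_i\alpha_je^{\langle x_i,Bx_j\rangle}$ has row sums $a_i$ (Appendix A). The attention matrix is $P_{ij}=\pi_{ij}/a_i$, which is doubly stochastic when $a_i=1/M$. The dynamics is

$$\dot x_i=VT_i,\qquad T_i=\sum_jP_{ij}x_j.\tag{2}$$

The gradient flow of Sander et al. is the case $V=-B$.

**Tokens on the sphere.** Let $d\ge2$, $\beta>0$ and $x_i\in\mathbb S^{d-1}$, and write $\Pi_xy=y-\langle x,y\rangle x$. For any weights $\alpha\in(0,\infty)^M$ put

$$K_{ij}=e^{\beta(\langle x_i,x_j\rangle-1)},\quad A_i=\sum_jK_{ij}\alpha_j,\quad \pi_{ij}=\alpha_i\alpha_jK_{ij},\quad m_i=\alpha_iA_i,\quad P_{ij}=\frac{\pi_{ij}}{m_i}.$$

The tokens follow

$$\dot x_i=\Pi_{x_i}\sum_jP_{ij}x_j.\tag{3}$$

We consider two rules for the weights. The first is

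$$\alpha_i=a_iA_i^{-\kappa},\qquad\kappa\in[0,1],\tag{4}$$

which has a unique solution (Appendix A). It gives softmax attention for $\kappa=0$ and Sinkhorn attention for $\kappa=1$. The second is a multiplicative reaction with scale $\lambda>0$, whose rest point is the Sinkhorn scaling:

$$\dot\alpha_i=\lambda^{-2}\alpha_i\,(1-m_i/a_i).\tag{5}$$

The cloud $(x,\alpha)$ is *balanced* if the right side of (3) vanishes for every $i$. For tangent vectors $v_i\perp x_i$ and reaction rates $s\in\mathbb R^M$, define

$$Q(v,s)=\frac{d^2}{dt^2}\Big|_{t=0}F\Big(\big(\exp_{x_i}(tv_i)\big)_i,\ \big(\alpha_ie^{ts_i}\big)_i\Big).$$

**Measures on the sphere.** Let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the minimum of $\int\frac12\|x-y\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$ over couplings $\pi$, with $\varepsilon=1/\beta$. Let $f_{\mu,\mu}$ be the Schrödinger potential of $\mathrm{OT}_\varepsilon(\mu,\mu)$, and let $T_\mu(x)=x-\nabla f_{\mu,\mu}(x)$ be its barycentric map. The mean-field form of Sinkhorn attention is

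$$\partial_t\mu_t+\operatorname{div}\big(\mu_t\,\Pi_xT_{\mu_t}(x)\big)=0.\tag{6}$$

## 3 Theoretical Guarantees

We state the results here and prove them in Appendix C. The first is a property of weighted clouds that does not depend on how the weights were produced.

**Theorem 1 (Reweighting cannot stabilize a nontrivial cloud).** *Let $d\ge2$ and $\beta>0$. If $(x,\alpha)$ is balanced and $x$ is not a single cluster, then there is a displacement $v$ such that*
$$\min_{s\in\mathbb R^M}Q(v,s)>0.$$

The main work is on the circle. Let $\gamma$ be the positive inflection point of $\theta\mapsto e^{\beta\cos\theta}$. We show that a counterexample would have all its angular gaps smaller than $2\gamma$, and also one gap larger than $2\gamma$. Since Theorem 1 allows every $s$, it applies to both weight rules.

**Theorem 2 (Collapse to a single cluster on the sphere).** *For all $M\ge2$, $d\ge2$, $\beta>0$ and all masses $a$, the following hold.*

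1. *For every $\kappa\in[0,1]$, every solution of (3)–(4) converges. For almost every $x(0)$ there are $x_\infty\in\mathbb S^{d-1}$ and $C<\infty$ with $\max_i\|x_i(t)-x_\infty\|\le Ce^{-t}$.*
2. *For every $\lambda>0$, each equilibrium of (3), (5) other than a single cluster is linearly unstable. There is $\lambda_0=\lambda_0(M,d,\beta,a)>0$ such that for $\lambda\le\lambda_0$ every solution converges, and the limit is a single cluster for almost every $(x(0),\alpha(0))$.*
3. *The initial measures for which the solution of (6) satisfies $\min_yW_2(\mu_t,\delta_y)\to0$ form a dense $G_\delta$ subset of $(\mathcal P(\mathbb S^{d-1}),W_2)$.*

Thus doubly stochastic attention does not prevent collapse in the presence of layer normalization. Without layer normalization, the answer depends on the sign of the value matrix.

**Theorem 3 (Limits without layer normalization).** *Let $N$ be symmetric positive definite, let $x(t)$ solve (2), and put $\bar x=\sum_ia_ix_i$.*

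1. *Let $V=-NB$, where $B$ has $n_+$ positive, $n_-$ negative and $n_0$ zero eigenvalues. Then $\bar x(t)=e^{tV}\bar x(0)$, $P_{ij}(t)\to a_j$, and the limits $y_i^\infty=\lim(x_i(t)-\bar x(t))$ exist. They satisfy*
$$\langle y_i^\infty,By_j^\infty\rangle=0\quad\text{for all }i,j,$$
*so they span a subspace of dimension at most $n_0+\min(n_+,n_-)$. If $B$ is definite, then $y^\infty=0$. Otherwise $y^\infty\ne0$ on a nonempty open set of initial conditions.*
2. *Let $B$ be positive definite and $V=NB$, which includes $V=I_d$ and $V=B$. If the initial tokens are pairwise distinct, then $P(t)\to I_M$, and there are pairwise distinct $z_1,\dots,z_M$ with $x_i(t)-e^{tV}z_i\to0$.*

In part 2 the rescaled tokens $e^{-tV}x_i(t)$ have $M$ distinct limits, and the limiting attention matrix has full rank. For softmax attention with $V=I_d$, the rescaled tokens cluster, and for $d=1$ the limiting attention matrix has low rank (Geshkovski et al., 2023).

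## 4 Conclusion

Treating the Sinkhorn scalings as the weights of a point cloud turns an implicit attention matrix into an explicit quadratic form. This gives almost sure collapse on every sphere and at every positive temperature. On $\mathbb R^d$ we obtained the limits of the Sinkformer gradient flow, together with a regime in which no clusters form. We have not treated general parameter matrices on the sphere, or Sinkhorn's algorithm stopped after a fixed number of iterations greater than one. We also do not know whether all solutions of (3), (5) converge when $\lambda$ is large.

# Appendix

## A First variation of the Sinkhorn self-energy

Let $\kappa\in(0,1]$ and $q=1/\kappa-1$. Put $\psi(u)=(e^{-qu}-1)/q$, with $\psi(u)=-u$ when $q=0$. Writing $\alpha_i=a_ie^{u_i}$, define

$$L(x,u)=F(x,\alpha)+\sum_ia_i\psi(u_i).$$

The Hessian of $L$ in $u$ is at least $\frac12\sum_{i,j}\pi_{ij}(s_i+s_j)^2\ge2\sum_i\pi_{ii}s_i^2$. Since $\psi(u)\ge-u$, we also have $L\ge\sum_i(\frac12a_i^2K_{ii}e^{2u_i}-a_iu_i)$. Hence $L(x,\cdot)$ is coercive and has a unique critical point $u(x)$, its minimizer. It is real-analytic in $x$ by the implicit function theorem. The equation $\partial_{u_i}L=m_i-a_ie^{-qu_i}=0$ is exactly (4).

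Set $\Phi(x)=L(x,u(x))$. For $\kappa=0$, set $u\equiv0$ and $\Phi(x)=F(x,a)$. In all cases

$$\nabla_{x_i}\Phi=\beta m_i\,\Pi_{x_i}\sum_jP_{ij}x_j.$$

So (3)–(4) is the gradient ascent of $\Phi$ in the metric $\beta\sum_im_i\|v_i\|^2$. For $\kappa=1$, the matrix $\pi$ is the optimal entropic self-coupling of $\xi=\sum_ia_i\delta_{x_i}$. Substituting it into the cost gives

$$\Phi=\frac12-\sum_ia_iu_i=\frac12-\frac\beta2\,\mathrm{OT}_\varepsilon(\xi,\xi).\tag{7}$$

On $\mathbb R^d$ the same construction applies with $\kappa=1$ and $K_{ij}=e^{\langle x_i,Bx_j\rangle}$. It gives an analytic function $\Phi=\frac12-\sum_ia_iu_i$ with

$$\nabla_{x_i}\Phi=a_iBT_i.\tag{8}$$

## B Second variation along transport–reaction curves

Let $c_{ij}(t)=\langle\exp_{x_i}(tv_i),\exp_{x_j}(tv_j)\rangle$. Differentiating (1) twice at $t=0$ gives

$$Q(v,s)=\frac12\sum_{i,j}\pi_{ij}\Big[(s_i+s_j+\beta\dot c_{ij})^2+\beta\ddot c_{ij}\Big],\tag{9}$$

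where $\ddot c_{ij}=2\langle v_i,v_j\rangle-(\|v_i\|^2+\|v_j\|^2)c_{ij}$. This is a strictly convex quadratic in $s$, so its minimum over $s$ is attained.

Now differentiate $\Phi=L(x,u(x))$ twice along the same geodesic. The term containing $\ddot u$ vanishes because $\nabla_uL=0$. With $s^*=Du(x)[v]$ we obtain

$$\operatorname{Hess}\Phi(v,v)=Q(v,s^*)+\sum_ia_i\psi''(u_i)(s_i^*)^2\ \ge\ \min_sQ(v,s).\tag{10}$$

For $\kappa=0$ the Hessian is $Q(v,0)$, and the same lower bound holds.

## C Proof of main theoretical results

The cited facts (F1)–(F5) and Lemmas 1 and 2 are collected in Appendix D.

### C.1 Proof of Theorem 1

**The case $d\ge3$.** We use the test directions of Markdahl et al. (2018); see also Criscitiello et al. (2024). For an orthonormal basis $e_1,\dots,e_d$, let $v_i^l=\Pi_{x_i}e_l$. Then $\sum_l\langle v_i^l,v_j^l\rangle=d-2+c_{ij}^2$. Summing $\ddot c_{ij}$ over these $d$ directions therefore gives

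$$2(1-c_{ij})(d-2-c_{ij})\ge2(1-c_{ij})^2.$$

Some $c_{ij}$ is less than $1$, so some $v^l$ has $\sum_{i,j}\pi_{ij}\ddot c_{ij}>0$. The claim follows by dropping the square in (9).

**The case $d=2$: reductions.** Suppose some tokens coincide, and take $v$ constant on each group of coinciding tokens. By Jensen's inequality, replacing $s$ by its $\alpha$-weighted average on each group does not increase (9). The resulting expression is (9) for the balanced cloud obtained by merging each group and adding its weights. We may therefore assume that the tokens have distinct angles $\theta_1,\dots,\theta_M$, with $M\ge2$.

Put $\theta_{ij}=\theta_i-\theta_j$ and

$$k(\theta)=e^{\beta(\cos\theta-1)},\qquad A(\theta)=\sum_j\alpha_jk(\theta-\theta_j),\qquad \mathbb E_i[f]=\sum_jP_{ij}f(\theta_{ij}).$$

Balance says that $A'(\theta_i)=0$, or equivalently $\mathbb E_i[\sin]=0$. Moreover $A''(\theta_i)=\beta A_i\,\mathbb E_i[\beta\sin^2-\cos]$.

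Regard the $v_i$ as angular velocities, and set

$$b_{ij}=b_{ji}=\beta(v_i-v_j)\sin\theta_{ij},\qquad r_i=\sum_jP_{ij}b_{ij}.$$

Expanding (9) gives

$$\begin{aligned}Q(v,s)&=Q(v,0)-2\sum_im_ir_is_i+\sum_im_is_i^2+s^\top\pi s,\\ Q(v,0)&=\frac12\sum_{i,j}\pi_{ij}\big[b_{ij}^2-\beta(v_i-v_j)^2\cos\theta_{ij}\big].\end{aligned}\tag{11}$$

The Fourier coefficients $\hat k_n$ of $k$ are positive. Hence

$$s^\top\pi s=\sum_{n\in\mathbb Z}\hat k_n|\zeta_n|^2\ge0,\qquad \zeta_n=\sum_j\alpha_js_je^{-\mathrm in\theta_j}.\tag{12}$$

Let $\gamma\in(0,\pi/2)$ be the solution of $\beta\sin^2\gamma=\cos\gamma$, and put $\tau=\cos\gamma$. Let $G$ be the largest gap between cyclically consecutive tokens. Assume, for a contradiction, that

$$\min_sQ(v,s)\le0\quad\text{for every }v.\tag{13}$$

**Step 1: moving one token.** We claim that for every $i$,

$$\mathbb E_i[\sin^2]\le\sin^2\gamma,\qquad A''(\theta_i)\le-\frac{\beta\alpha_i}{1+\tau}.\tag{14}$$

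Take $v_i=1$ and $v_j=0$ for $j\ne i$. Since $k''(0)=-\beta$, we have $Q(v,0)=\alpha_iA''(\theta_i)+\beta\alpha_i^2$. Balance gives $r_i=0$, so the linear term in (11) is $-2\ell$, where

$$\ell=\beta\sum_j\pi_{ij}s_j\sin\theta_{ij}=-\alpha_i\sum_n\mathrm in\,\hat k_ne^{\mathrm in\theta_i}\zeta_n.$$

Since $\sum_nn^2\hat k_n=\beta$, Cauchy–Schwarz and (12) give

$$\ell^2\le\beta\alpha_i^2\;s^\top\pi s.\tag{15}$$

Thus $-2\ell+s^\top\pi s\ge-\beta\alpha_i^2$, and $Q(v,s)\ge\alpha_iA''(\theta_i)$ for all $s$. By (13), $A''(\theta_i)\le0$, which yields

$$\beta\,\mathbb E_i[\sin^2]\le\mathbb E_i[\cos]\le\big(1-\mathbb E_i[\sin^2]\big)^{1/2}.$$

The function $y\mapsto\beta y-\sqrt{1-y}$ is increasing and vanishes at $\sin^2\gamma$. This proves the first part of (14), which can also be written as $\beta\,\mathbb E_i[\sin^2]\le\tau$.

By balance, $\sum_lP_{il}x_l=\rho_ix_i$ for some $\rho_i\le1$. Jensen's inequality gives

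$$\frac{A_j}{A_i}=\sum_lP_{il}e^{\beta\langle x_j-x_i,x_l\rangle}\ge e^{\beta\rho_i(\cos\theta_{ij}-1)}\ge K_{ij}.$$

Therefore $\pi_{ij}/m_j=\alpha_iK_{ij}/A_j\le\alpha_i/A_i$, and so $\pi_{ij}^2/m_j\le\alpha_i^2P_{ij}$. A second use of Cauchy–Schwarz gives

$$\ell^2\le\beta^2\alpha_i^2\,\mathbb E_i[\sin^2]\sum_jm_js_j^2\le\tau\beta\alpha_i^2\sum_jm_js_j^2.\tag{16}$$

Inserting both (15) and (16) into (11), we obtain

$$Q(v,s)\ge\alpha_iA''(\theta_i)+\beta\alpha_i^2-2\ell+\frac{1+\tau^{-1}}{\beta\alpha_i^2}\,\ell^2\ge\alpha_iA''(\theta_i)+\frac{\beta\alpha_i^2}{1+\tau}.$$

Together with (13), this proves the second part of (14).

**Step 2: dilating the cloud shows that $G<2\gamma$.** Suppose $G\ge2\gamma$. Cut the circle at the largest gap, so that all $\theta_i$ lie in $[0,2\pi-G]$, and take $v_i=\theta_i$. Inside sums and expectations, write $\theta=|\theta_{ij}|$ and $b=b_{ij}=\beta\theta\sin\theta$. Balance gives

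$$\sum_{i,j}\pi_{ij}b_{ij}=2\beta\sum_i\theta_i\,m_i\,\mathbb E_i[\sin]=0.$$

In (11), drop $s^\top\pi s\ge0$, minimize over $s$, and add a multiple of this vanishing sum. This gives

$$2\min_sQ(v,s)\ge\sum_{i,j}\pi_{ij}\big[b^2-\beta\theta^2\cos\theta+(1+\tau)b\big]-2\sum_im_ir_i^2.\tag{17}$$

We have $b\ge0$ when $\theta\le\pi$, and $b<0$ when $\theta>\pi$. So $r_i=r_i^+-r_i^-$, where

$$r_i^+=\mathbb E_i[b\,\mathbf 1_{\theta\le\pi}]\ge0,\qquad r_i^-=\mathbb E_i[|b|\,\mathbf 1_{\theta>\pi}]\ge0,$$

and $r_i^2\le(r_i^+)^2+(r_i^-)^2$.

Jensen's inequality bounds $(r_i^+)^2$ by $\mathbb E_i[b^2\mathbf 1_{\theta\le\pi}]$. Cauchy–Schwarz and (14) bound it by $\tau\beta\,\mathbb E_i[\theta^2\mathbf 1_{\theta\le\pi}]$. Adding the two bounds gives

$$2(r_i^+)^2\le\mathbb E_i\big[(b^2+\tau\beta\theta^2)\mathbf 1_{\theta\le\pi}\big].$$

For fixed $i$, all $\theta_{ij}$ with $|\theta_{ij}|>\pi$ have the same sign, because the angles lie in an interval shorter than $2\pi$. Their sines then also have a common sign. Since $\mathbb E_i[\sin]=0$, it follows from (14) that

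$$\mathbb E_i[|\sin\theta|\,\mathbf 1_{\theta>\pi}]\le\tfrac12\mathbb E_i[|\sin\theta|]\le\tfrac12\sin\gamma.$$

By Cauchy–Schwarz and the identity $\beta\sin\gamma=\cot\gamma$,

$$2(r_i^-)^2\le\beta\cot\gamma\;\mathbb E_i\big[\theta^2|\sin\theta|\,\mathbf 1_{\theta>\pi}\big].$$

Substituting into (17) gives $2\min_sQ(v,s)\ge\beta\sum_{i,j}\pi_{ij}\,\chi(|\theta_{ij}|)$, with $\chi$ as follows. For $0\le\theta\le\pi$,

$$\begin{aligned}\chi(\theta)&=(1+\tau)\theta\sin\theta-\theta^2(\cos\theta+\tau)\\&=(1-\tau)\,\theta\,(\sin\theta-\theta\cos\theta)+4\tau\theta\cos\tfrac\theta2\,\big(\sin\tfrac\theta2-\tfrac\theta2\cos\tfrac\theta2\big).\end{aligned}$$

This vanishes at $0$ and is positive on $(0,\pi]$. For $\theta=2\pi-\varphi$ with $G\le\varphi<\pi$,

$$\chi(\theta)=\theta^2\sin\varphi\;H(\varphi),\qquad H(\varphi)=\beta\sin\varphi-\cot\varphi-\cot\gamma-\frac{1+\tau}{2\pi-\varphi}.\tag{18}$$

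This is positive by Lemma 1, since $\varphi\ge2\gamma$. As $M\ge2$, we obtain $\min_sQ(v,s)>0$, contrary to (13). Hence $G<2\gamma$.

**Step 3: summing over the gaps shows that $G>2\gamma$.** This step takes the gap summation of Polyanskiy et al. (2025) one derivative further. Order the tokens cyclically, with $\theta_{M+1}=\theta_1+2\pi$, and put $g_i=\theta_{i+1}-\theta_i\le G$. Let $p(y)=y(y-\frac12)(y-1)$ be the third Bernoulli polynomial, so that $|p|\le\sqrt3/36$ on $[0,1]$.

By balance, $A''$ has integral zero over each gap. The Euler–Maclaurin formula for $A''$ therefore reads

$$\frac{A''(\theta_i)+A''(\theta_{i+1})}{2g_i}=\frac{A'''(\theta_{i+1})-A'''(\theta_i)}{12}+\frac{g_i}6\int_{\theta_i}^{\theta_{i+1}}p\Big(\frac{\theta-\theta_i}{g_i}\Big)A^{(5)}(\theta)\,d\theta.$$

Sum over $i$. The terms in $A'''$ cancel. Using (14) on the left and Lemma 2 on the right, we get

$$\frac{\beta\sum_i\alpha_i}{(1+\tau)G}\le\frac{\sqrt3\,G}{216}\,\|A^{(5)}\|_{L^1}\le\frac{\sqrt3\,G}{216}\cdot15\beta\Big(\beta+\frac13\Big)\sum_i\alpha_i.$$

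Hence

$$G^2(1+\tau)\Big(\beta+\frac13\Big)\ge\frac{216}{15\sqrt3}>8.\tag{19}$$

On the other hand, $1-\tau\ge\frac{\gamma^2}2(1-\frac{\gamma^2}{12})$ and $\frac{\gamma^2}{12}<\frac12$, so $\frac1{1-\tau}\le\frac2{\gamma^2}+\frac13$. Since $\beta=\tau/(1-\tau^2)$,

$$(1+\tau)\Big(\beta+\frac13\Big)=\frac1{1-\tau}-1+\frac{1+\tau}3\le\frac2{\gamma^2}.$$

Now (19) gives $G>2\gamma$, contradicting Step 2. So (13) is false. ∎

### C.2 Proof of Theorem 2

**Part 1.** By Appendix A and (F1), every solution converges to a critical point of $\Phi$, which is a balanced cloud. If this point is not a single cluster, Theorem 1 and (10) give a positive direction of $\operatorname{Hess}\Phi$. The linearized flow then has a positive eigenvalue. By (F2), only a null set of initial conditions has such a limit.

For the rate, let $D(t)=\max_{i,j}\|x_i-x_j\|\to0$. The entry $P_{ij}$ is smooth in $x$ and equals $a_j$ at single clusters, so $P_{ij}=a_j+O(D)$. Also $\Pi_{x_i}x_j=x_j-x_i+O(D^2)$. Thus

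$$\dot x_i=\sum_ja_jx_j-x_i+O(D^2).$$

It follows that $\dot D\le-D+O(D^2)$ almost everywhere, and hence $D=O(e^{-t})$. Since $\|\dot x_i\|\le D$, the stated bound follows.

**Part 2.** Take $L$ and $\Phi$ with $\kappa=1$. In the variables $(x,u)$ the system is

$$\Gamma\dot x=\nabla_xL,\qquad \lambda^2\Lambda\dot u=-\nabla_uL,\qquad \Gamma=\operatorname{diag}(\beta m_i),\quad\Lambda=\operatorname{diag}(a_i).$$

Consider an equilibrium, and let $L_{xx},L_{xu},L_{ux},L_{uu}$ be the Hessian blocks there. A number $z>0$ is an eigenvalue of the linearization whenever the symmetric matrix

$$R(z)=L_{xx}-L_{xu}(L_{uu}+z\lambda^2\Lambda)^{-1}L_{ux}-z\Gamma$$

is singular. The quadratic form of $R(0)$ is $v\mapsto\min_sQ(v,s)$. Unless the equilibrium is a single cluster, the top eigenvalue of $R(z)$ is therefore positive at $z=0$, by Theorem 1. It is negative for large $z$, so it vanishes at some $z>0$. This proves instability for every $\lambda$.

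For convergence, write $\dot u_i=\lambda^{-2}(1-e^{u_i}A_i)$. Since $e^{u_i}A_i\ge a_ie^{2u_i}$, we have $\dot u_i\le-3\lambda^{-2}$ whenever $e^{u_i}\ge2/\sqrt{a_i}$. Once all coordinates are below these thresholds, $A_i\le2M$. Then $\dot u_i\ge\lambda^{-2}/2$ whenever $e^{u_i}\le1/(4M)$. So every solution exists for all $t\ge0$ and eventually stays in the box

$$1/(4M)\le e^{u_i}\le2/\sqrt{a_i},\qquad i=1,\dots,M.$$

This box does not depend on $\lambda$, and it contains $u(x)$ for every $x$. On it, $L$ is uniformly strongly convex in $u$. Consequently

$$\|\nabla_xL-\nabla\Phi\|\le C_1\|u-u(x)\|\le C_2\|\nabla_uL\|.$$

We use $W=2\Phi-L$, a standard Lyapunov function for two-time-scale descent–ascent (cf. Yang et al., 2020). With constants independent of $\lambda$,

$$\begin{aligned}\dot W&=\langle2\nabla\Phi-\nabla_xL,\Gamma^{-1}\nabla_xL\rangle+\lambda^{-2}\langle\nabla_uL,\Lambda^{-1}\nabla_uL\rangle\\&\ge c\,\|\nabla_xL\|^2+(\lambda^{-2}-C_3)\|\nabla_uL\|^2.\end{aligned}$$

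For small $\lambda$ this is at least $c\|\nabla L\|^2$. Both $\|\nabla W\|$ and $\|(\dot x,\dot u)\|$ are bounded by a multiple of $\|\nabla L\|$, so (F1) gives convergence. The almost-everywhere statement follows from (F2).

**Part 3.** Apply (F4) on the closed unit ball. It shows that $\Pi_xT_\mu(x)$ is Lipschitz in $x$ and in $\mu$, and that $J(\mu)=\mathrm{OT}_\varepsilon(\mu,\mu)$ is continuous. By the method of characteristics and Grönwall's inequality, (6) has a unique solution, and $\mu_t$ depends continuously on $\mu_0$.

For finitely supported $\mu_0$, this solution is (3)–(4) with $\kappa=1$, so $J(\mu_t)$ is nonincreasing by (7). By density and continuity, the same holds for every $\mu_0$.

We have $J\ge0$. Equality forces the optimal coupling to be both diagonal and equal to $\mu\otimes\mu$, so it holds exactly at Dirac masses. By compactness, $J(\mu_t)\to0$ is then equivalent to $\min_yW_2(\mu_t,\delta_y)\to0$. By monotonicity, the set of such initial measures is

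$$\bigcap_{n\ge1}\ \bigcup_{t\ge0}\ \{\mu_0:J(\mu_t)<1/n\},$$

which is a $G_\delta$ set. By part 1 it contains arbitrarily small perturbations of every finitely supported measure, so it is dense. ∎

### C.3 Proof of Theorem 3

Solutions are global because $\|T_i\|\le\max_j\|x_j\|$. The substitution $x_i=N^{1/2}\tilde x_i$ replaces $B$ by $N^{1/2}BN^{1/2}$, which has the same inertia. We may therefore assume $N=I_d$.

**Part 1.** Since $\sum_ia_iT_i=\bar x$, we have $\dot{\bar x}=V\bar x$. A common translation of the tokens multiplies $e^{\langle x_i,Bx_j\rangle}$ by a factor of the form $h_ih_j$, and so leaves $\pi$ unchanged. The centered tokens $y_i=x_i-\bar x$ therefore also solve (2). By (8), they follow the gradient descent of $\Phi$ for the norm $(\sum_ia_i\|y_i\|^2)^{1/2}$.

We have $\log(\pi_{ij}/(a_ia_j))=u_i+u_j+\langle y_i,By_j\rangle$. The matrices $\pi$ and $a\otimes a$ have the same marginals, and $\sum_{i,j}a_ia_j\langle y_i,By_j\rangle=0$. Hence

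$$-\frac12\frac d{dt}\sum_ia_i\|y_i\|^2=\sum_{i,j}\pi_{ij}\langle y_i,By_j\rangle=\sum_{i,j}(\pi_{ij}-a_ia_j)\log\frac{\pi_{ij}}{a_ia_j}\ge0.$$

So $y(t)$ is bounded, and by (F1) it converges to an equilibrium $y^\infty$. There the last sum vanishes. This forces $\pi=a\otimes a$, so $P_{ij}=a_j$ and $\langle y_i^\infty,By_j^\infty\rangle=-u_i-u_j$. Averaging over $j$ with weights $a_j$ gives $u_i=-\sum_ja_ju_j$ for all $i$, and hence $u=0$.

Thus $B$ vanishes as a bilinear form on the span of the $y_i^\infty$. This span meets the positive and the negative spectral subspaces of $B$ only at $0$. Its dimension is therefore at most $d-\max(n_+,n_-)=n_0+\min(n_+,n_-)$, which is zero when $B$ is definite.

Suppose $B$ is not definite, and choose $w\ne0$ with $\langle w,Bw\rangle=0$. Let $y^*\ne0$ be a centered configuration on the line $\mathbb Rw$. Then $u(y^*)=0$ and $\Phi(y^*)=\frac12$. For every centered configuration, Jensen's inequality gives $1=\sum_{i,j}\pi_{ij}\ge\exp(2\sum_ia_iu_i)$, so $\Phi\ge\frac12$. Hence $y^*$ minimizes $\Phi$ among centered configurations. By (F3), solutions whose centered initial condition is close to $y^*$ stay close to it, and have $y^\infty\ne0$.

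**Part 2.** Here $V=B$ is positive definite. Fix $i\ne j$, and put $\Delta=x_i-x_j$ and $D_{ij}=\langle\Delta,B\Delta\rangle$. As a function of $l$, $\log(P_{il}/P_{jl})$ equals $\langle\Delta,Bx_l\rangle$ plus a constant. Pinsker's inequality therefore gives

$$\frac12\frac d{dt}\|\Delta\|^2=\sum_l(P_{il}-P_{jl})\log\frac{P_{il}}{P_{jl}}\ge\|P_{i\cdot}-P_{j\cdot}\|_1^2.\tag{20}$$

The matrix $\pi$ is positive semidefinite and has total mass $1$. Cauchy–Schwarz for this matrix gives $a_i^2\le\pi_{ii}$, that is, $P_{ii}\ge a_i$. Also

$$\pi_{ij}^2=\pi_{ii}\pi_{jj}e^{-D_{ij}}.\tag{21}$$

Hence either $P_{ji}\le P_{ii}e^{-D_{ij}/2}$ or $P_{ij}\le P_{jj}e^{-D_{ij}/2}$. In both cases

$$\|P_{i\cdot}-P_{j\cdot}\|_1\ge a_{\min}(1-e^{-D_{ij}/2}).$$

By (20), $\|\Delta\|$ is nondecreasing, so $D_{ij}$ stays bounded away from zero. The right side of (20) is then at least a positive constant, and $\|\Delta\|\to\infty$.

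By (21), $P_{ij}\le a_{\min}^{-1/2}e^{-D_{ij}/2}$ for $i\ne j$. Therefore $P\to I_M$, and $\eta_i=\sum_jP_{ij}(x_j-x_i)\to0$. Since $\dot x_i=Bx_i+B\eta_i$, the vector $z_i=x_i(0)+\int_0^\infty e^{-\sigma B}B\eta_i(\sigma)\,d\sigma$ satisfies

$$x_i(t)-e^{tB}z_i=-\int_t^\infty e^{(t-\sigma)B}B\eta_i(\sigma)\,d\sigma\longrightarrow0.$$

If $z_i=z_j$, then $x_i-x_j\to0$, which contradicts $\|\Delta\|\to\infty$. ∎

## D Auxiliary results

### D.1 Results used from the literature

**(F1) Łojasiewicz convergence** (see Absil et al., 2005). Let $z(t)$ be a precompact solution of a smooth autonomous equation on a real-analytic Riemannian manifold. Suppose $W$ is real-analytic and $\frac d{dt}W(z)\ge c(\|\nabla W\|^2+\|\dot z\|^2)$ for some $c>0$ and all large $t$. Then $z(t)$ converges to an equilibrium.

**(F2) Avoidance of unstable equilibria.** For a smooth forward-complete flow, only a null set of initial conditions converges to equilibria whose linearization has an eigenvalue with positive real part. Indeed, by the center-stable manifold theorem (Shub, 1987, Theorem III.7), each such equilibrium has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such equilibria. The time-$n$ maps are local diffeomorphisms, so the preimages of the discs are null. See also Geshkovski et al. (2025, Lemma A.1).

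**(F3) Stability of minimizers** (Absil and Kurdyka, 2006). A local minimizer of a real-analytic function on a Euclidean space is Lyapunov stable for its gradient descent flow.

**(F4) Stability of Schrödinger potentials** (Carlier et al., 2024, Theorem 1.1). For a smooth cost on compact convex sets and every $n\ge1$, the map from the marginals to the pair of potentials is Lipschitz from $W_2$ to $C^n$, modulo the additive gauge.

**(F5) The von Mises kernel is a mixture of heat kernels** (Hartman and Watson, 1974). For every $\beta>0$ there is a finite positive measure $\nu$ on $(0,\infty)$ such that the Fourier coefficients of $k(\theta)=e^{\beta(\cos\theta-1)}$ are $\hat k_n=\int e^{-n^2\sigma/2}\,d\nu(\sigma)$ for all $n\in\mathbb Z$.

### D.2 Additional lemmas

**Lemma 1 (Positivity beyond twice the inflection angle).** *The function $H$ in (18) is positive on $[2\gamma,\pi)$.*

*Proof.* Using $\beta=\tau/\sin^2\gamma$, we compute

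$$\beta\sin2\gamma-\cot2\gamma-\cot\gamma=\frac{4\tau^3-4\tau^2+1}{\sin2\gamma}\ge\frac{11}{27},$$

since the numerator is minimized on $[0,1]$ at $\tau=2/3$. On $[0,\pi/2]$, the function $1+\cos\gamma+\frac45\gamma$ is maximized at $\arcsin\frac45<1$. It is therefore less than $\frac{12}5<\frac45\pi$. This gives $\frac{1+\tau}{2\pi-2\gamma}<\frac25<\frac{11}{27}$, so $H(2\gamma)>0$.

Next, on $(0,\pi)$,

$$H'(\varphi)\ge\beta\cos\varphi+\frac1{\sin^2\varphi}-\frac2{\pi^2}.$$

This is positive on $(0,\pi/2]$, so it remains to treat $\varphi\in[\pi/2,\pi)$.

Suppose $\beta\le2$, and put $y=-\cos\varphi\in[0,1)$. Then

$$\beta\cos\varphi+\frac1{\sin^2\varphi}\ge(1-y)^2+y^4\ge\frac12(1-y+y^2)^2\ge\frac9{32}>\frac2{\pi^2}.$$

So $H$ is increasing on all of $(0,\pi)$, and the claim follows.

Suppose $\beta>2$, and put $y=\sin\varphi$. Then $-\cot\varphi\ge(1-y^2)/y$, so

$$\beta\sin\varphi-\cot\varphi\ge(\beta-1)y+\frac1y\ge2\sqrt{\beta-1}.$$

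From $\cot^2\gamma\,(1+\cot^2\gamma)=\beta^2$ we get

$$\cot^2\gamma=\sqrt{\beta^2+\tfrac14}-\tfrac12\le\beta-\tfrac7{16}\le\tfrac{25}{16}(\beta-1).$$

Hence $H(\varphi)\ge\frac34\sqrt{\beta-1}-\frac2\pi>0$. ∎

**Lemma 2 (Fifth derivative of the attention kernel).** *For every $\beta>0$,*
$$\int_0^{2\pi}|k^{(5)}(\theta)|\,d\theta\le5k^{(4)}(0)=15\beta\Big(\beta+\frac13\Big).$$

*Proof.* Taylor expansion gives $k^{(4)}(0)=3\beta^2+\beta$. By (F5), $k=\int w_\sigma\,d\nu(\sigma)$, where $w_\sigma(\theta)=\sum_ne^{-n^2\sigma/2}e^{\mathrm in\theta}$. We may differentiate five times under the integral because $\sum_n|n|^5\hat k_n<\infty$. It therefore suffices to prove that $\|w_\sigma^{(5)}\|_{L^1}\le5w_\sigma^{(4)}(0)$ for each $\sigma>0$.

For $\sigma\ge6$, the Fourier series gives

$$\|w_\sigma^{(5)}\|_{L^1}\le8e^{-\sigma/2}\Big(1+\sum_{n\ge2}n^5e^{-3(n^2-1)}\Big)\le10e^{-\sigma/2}\le5w_\sigma^{(4)}(0).$$

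For $\sigma\le6$, let $h(y)=e^{-y^2/2}$. Poisson summation gives

$$w_\sigma(\theta)=\sqrt{2\pi/\sigma}\;\sum_{l\in\mathbb Z}h\big((\theta+2\pi l)/\sqrt\sigma\big).$$

The function $h^{(4)}(y)=(y^4-6y^2+3)h(y)$ equals $3$ at $0$ and is positive when $y^2\ge6$. Since $4\pi^2/\sigma>6$, setting $C_\sigma=\sigma^{-2}\sqrt{2\pi/\sigma}$ we obtain

$$w_\sigma^{(4)}(0)\ge3C_\sigma,\qquad\|w_\sigma^{(5)}\|_{L^1}\le C_\sigma\|h^{(5)}\|_{L^1(\mathbb R)}.$$

The extrema of $h^{(4)}$ occur at $y=0$ and $y^2=5\pm\sqrt{10}$, and its values there alternate in sign. Its total variation is thus

$$\begin{aligned}\|h^{(5)}\|_{L^1(\mathbb R)}&=6+4(4\sqrt{10}-8)e^{-(5-\sqrt{10})/2}+4(4\sqrt{10}+8)e^{-(5+\sqrt{10})/2}\\&<6+4(1.86)+4(0.36)<15.\end{aligned}$$

Hence $\|w_\sigma^{(5)}\|_{L^1}\le15C_\sigma\le5w_\sigma^{(4)}(0)$. ∎
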